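# A SHORT CONVERGENCE PROOF FOR THE SYMMETRIC PRIMAL-DUAL METHOD WITH TWO EXTRAPOLATION STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric primal-dual algorithm (SPDA) of Zhou and Ma minimizes a sum of three convex functions, of which one is smooth and another is composed with a linear map. Its global convergence was established through a prediction-correction framework involving several block matrices. We give a short proof for the same range of parameters. After a linear change of variables, each primal step is paired with the dual step that precedes it. The coupling terms in the two monotonicity inequalities then cancel, and a sum of two squares is seen to decrease. The argument needs no block matrices, no cocoercivity theorem and no convergence result for another splitting method. The same calculation gives the non-ergodic and ergodic rates, the latter on the whole range of convergence.

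**Key words.** Composite optimization, Primal-dual algorithm, Three-operator splitting, Fejér monotonicity.

**MSC codes.** 90C25, 65K10, 47H05

## 1. Introduction

This note concerns the problem

$$\min_{x\in\mathbb R^n}\ f(x)+h(x)+g(Ax), \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$, the functions $f$ and $g$ are proper, convex and lower semicontinuous, and $h:\mathbb R^n\to\mathbb R$ is convex with an $L_h$-Lipschitz gradient. Writing $g^*$ for the conjugate of $g$, the associated saddle-point problem is

$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\ \{\Phi(x,y)=f(x)+h(x)+\langle Ax,y\rangle-g^*(y)\}. \tag{1.2}$$

We assume throughout that $\Phi$ has a saddle point, as is implicit in [13].

Well-known methods for (1.2) include Condat–Vũ [3, 11], AFBA [7], PD3O [12] and PDDY [10]. Extending a scheme for $h=0$ from [9], Zhou and Ma [13] proposed SPDA:

$$
\begin{aligned}
\tilde x^{k+1}&=\mathrm{Prox}_{\tau f}\big[x^k-\tau\nabla h(x^k)-\tau A^Ty^k\big], &&\text{(1.3a)}\\
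\bar x^{k+1}&=\tilde x^{k+1}+\theta(\tilde x^{k+1}-x^k), &&\text{(1.3b)}\\
y^{k+1}&=\mathrm{Prox}_{\sigma g^*}\big[y^k+\sigma A\bar x^{k+1}\big], &&\text{(1.3c)}\\
x^{k+1}&=\bar x^{k+1}-\tau A^T(y^{k+1}-y^k). &&\text{(1.3d)}
\end{aligned}
$$

Their main result [13, Theorem 3.6] states that $(x^k,y^k)$ converges to a saddle point whenever $\tau,\sigma>0$ and

$$-1<\theta<1-\frac{\tau L_h}{2},\qquad \tau L_h<4,\qquad \tau\sigma\|AA^T\|<1. \tag{1.4}$$

Theirs is the only proof we know that covers all of (1.4) for general $A$. It splits (1.3) into a prediction step with a block matrix $Q$ and a correction step with a block matrix $M$. It then computes $H=QM^{-1}$ and $G=Q+Q^T-M^THM$, derives a contraction inequality in the $H$-norm using the cocoercivity of $\nabla h$, and proves $H\succ0$ by a congruence.

Two special cases have been analyzed in other ways, and our proof builds on both.

- For $\theta=0$, the scheme is AFBA, or equivalently PDDY. The variable $x+\tau A^Ty$ and the matrix $\sigma^{-1}I-\tau AA^T$ used below appear in the work of Salim, Condat, Mishchenko and Richtárik [10], who deduce convergence from the Davis–Yin theorem [6]. The same metric is used for PD3O in [12]. Li and Yan [8, (22), (23) and (34)] carry out the corresponding monotonicity calculation directly.
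- For $A=I$ and $\sigma=1/\tau$, which lies on the boundary of (1.4), the scheme is Davis–Yin splitting with relaxation parameter $1+\theta$. Its convergence for $\tau L_h<4$ is due to Dao and Phan [5] and to Aragón-Artacho and Torregrosa-Belén [1]. Our contraction estimate follows the pattern of the direct proof in [1].

Can the general theorem be proved as directly as these cases? We show that it can. The observation we add is that SPDA is PDDY with *only its primal variable relaxed*, by the factor $1+\theta$. The usual relaxation theory scales both variables by the same factor, so it does not apply as it stands. However, dividing the primal term of the distance by $1+\theta$ compensates exactly. The proof then amounts to adding two inequalities, and (1.4) says precisely that the coefficients in them are positive.

Section 2 lists the elementary facts we use. Sections 3.1–3.3 contain the entire proof of the main theorem. Section 3.4, on which that proof does not depend, derives the rates, and Section 4 concludes.

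## 2. Preliminaries

We write $\|v\|_S^2=\langle Sv,v\rangle$. The following facts are standard [2]. If $\varphi$ is proper, convex and lower semicontinuous, then $\partial\varphi$ is monotone and has a closed graph, and

$$p=\mathrm{Prox}_{\tau\varphi}[v]\iff (v-p)/\tau\in\partial\varphi(p). \tag{2.1}$$

A pair $(x^*,y^*)$ is a saddle point of $\Phi$ if and only if

$$-A^Ty^*-\nabla h(x^*)\in\partial f(x^*),\qquad Ax^*\in\partial g^*(y^*). \tag{2.2}$$

By convexity and the descent lemma, the tangent $\ell_a(p)=h(a)+\langle\nabla h(a),p-a\rangle$ satisfies

$$\ell_a(p)\le h(p)\le \ell_a(p)+\frac{L_h}{2}\|p-a\|^2. \tag{2.3}$$

The next inequality is well known and is usually obtained from cocoercivity, as in [1, 8, 13]. It also follows directly from (2.3).

**LEMMA 2.1.** *For all $a,b,d\in\mathbb R^n$,*

$$\langle\nabla h(b)-\nabla h(a),\,a-b+d\rangle\le\frac{L_h}{4}\|d\|^2 .$$

*Proof.* By (2.3), the affine function $\psi=\ell_b-\ell_a$ satisfies $-\frac{L_h}{2}\|p-b\|^2\le\psi(p)\le\frac{L_h}{2}\|p-a\|^2$. The left side of the claim equals $\psi(a+d/2)-\psi(b-d/2)$, which is at most $\frac{L_h}{8}\|d\|^2+\frac{L_h}{8}\|d\|^2$. ∎

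## 3. Global convergence

### 3.1. A change of variables

For $\tau,\sigma>0$, the conditions (1.4) are equivalent to

$$\rho:=1+\theta>0,\qquad \delta:=\frac{2-\rho}{\tau}-\frac{L_h}{2}>0,\qquad S:=\frac1\sigma I-\tau AA^T\succ0. \tag{3.1}$$

Call a sequence generated by (1.3) a *run*, and set

$$z^k=x^k+\tau A^Ty^k,\qquad d^k=\tilde x^{k+1}-x^k,\qquad e^k=y^k-y^{k-1}.$$

By (2.1) and (2.2), a run that starts at a saddle point is constant, with $d^k=0$ and $e^k=0$.

**LEMMA 3.1.** *Every run satisfies*

$$
\begin{aligned}
z^{k+1}&=z^k+\rho d^k &&(k\ge0), &&\text{(3.2a)}\\
-d^k/\tau-A^Ty^k-\nabla h(x^k)&\in\partial f(x^k+d^k) &&(k\ge0), &&\text{(3.2b)}\\
Ax^k-Se^k&\in\partial g^*(y^k) &&(k\ge1). &&\text{(3.2c)}
\end{aligned}
$$

*Proof.* Steps (1.3b) and (1.3d) read $x^k+\rho d^k=\bar x^{k+1}=x^{k+1}+\tau A^Te^{k+1}$, which gives (3.2a). By (2.1), step (1.3a) is (3.2b), and step (1.3c) gives $A\bar x^k-e^k/\sigma\in\partial g^*(y^k)$. Substituting $\bar x^k=x^k+\tau A^Te^k$ yields (3.2c). ∎

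The inclusions (3.2b) and (3.2c) come from consecutive iterations of (1.3), but they involve the same pair $(x^k,y^k)$. This is why the coupling terms below cancel.

### 3.2. Contractive properties

Given two runs, let $\Delta$ denote a quantity of the first run minus the same quantity of the second.

**LEMMA 3.2.** *Under (1.4), for any two runs and all $k\ge1$, the quantity*

$$V_k=\frac{1}{\rho\tau}\|\Delta z^k\|^2+\|\Delta y^{k-1}\|_S^2$$

*satisfies*

$$V_{k+1}+\delta\|\Delta d^k\|^2+\|\Delta e^k\|_S^2\le V_k. \tag{3.3}$$

*Proof.* Apply the monotonicity of $\partial f$ to (3.2b). Bound the gradient term by Lemma 2.1, taking for $a$ and $b$ the points $x^k$ of the first and second run, and $d=\Delta d^k$. This gives

$$\frac{L_h}{4}\|\Delta d^k\|^2\ \ge\ \Big\langle \frac{\Delta d^k}{\tau}+A^T\Delta y^k,\ \Delta x^k+\Delta d^k\Big\rangle
=\frac{\langle\Delta d^k,\Delta z^k\rangle+\|\Delta d^k\|^2}{\tau}+\langle A\Delta x^k,\Delta y^k\rangle .$$

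Hence, by (3.2a), for $k\ge0$,

$$\frac{\|\Delta z^{k+1}\|^2-\|\Delta z^k\|^2}{\rho\tau}
=\frac{2\langle\Delta d^k,\Delta z^k\rangle+\rho\|\Delta d^k\|^2}{\tau}
\le-\delta\|\Delta d^k\|^2-2\langle A\Delta x^k,\Delta y^k\rangle. \tag{3.4}$$

The monotonicity of $\partial g^*$, applied to (3.2c), gives for $k\ge1$

$$\|\Delta y^k\|_S^2-\|\Delta y^{k-1}\|_S^2
=2\langle S\Delta e^k,\Delta y^k\rangle-\|\Delta e^k\|_S^2
\le-\|\Delta e^k\|_S^2+2\langle A\Delta x^k,\Delta y^k\rangle. \tag{3.5}$$

The sum of (3.4) and (3.5) is (3.3). ∎

### 3.3. Global convergence

We can now prove the main theorem, [13, Theorem 3.6].

**THEOREM 3.3.** *Under (1.4), from any starting point, the sequence $(x^k,y^k)$ generated by (1.3) converges to a saddle point of (1.2).*

*Proof.* Apply Lemma 3.2 with the second run constant at a saddle point. Then $V_k$ is non-increasing, so $z^k$, $y^k$ and $x^k=z^k-\tau A^Ty^k$ are bounded. Summing (3.3) shows that $d^k\to0$ and $e^k\to0$.

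Choose a subsequence $(x^{k_j},y^{k_j})\to(x^\infty,y^\infty)$. Since $\nabla h$ is continuous and the subdifferentials have closed graphs, (3.2b) and (3.2c) become (2.2) in the limit. Thus $(x^\infty,y^\infty)$ is a saddle point, and we may take the second run to be constant at this point.

With this choice, $\Delta z^{k_j}\to0$ and $\Delta y^{k_j-1}=\Delta y^{k_j}-e^{k_j}\to0$, so $V_{k_j}\to0$. As $V_k$ is non-increasing, $V_k\to0$. Hence $\Delta z^k\to0$ and $\Delta y^k\to0$, that is, $(x^k,y^k)\to(x^\infty,y^\infty)$. ∎

**REMARK 3.4.** The proof also covers $\tau\sigma\|AA^T\|=1$, where $S$ is only positive semidefinite. Lemma 3.2 is unchanged. Inclusion (3.2c) can be written as $y^k=\mathrm{Prox}_{\sigma g^*}[\sigma(Az^k+Sy^{k-1})]$. Since proximal maps are nonexpansive, $\|\Delta y^k\|\le C\sqrt{V_k}$ for a constant $C$. This bound gives the boundedness of $y^k$ and, at the end, its convergence. The remaining steps need only $\|e^k\|_S\to0$ in place of $e^k\to0$.

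### 3.4. Convergence rate

The rates in [13] are stated in terms of the matrix $H$, so we introduce it here. For $u=(x,y)$, let

$$
\begin{aligned}
\|u\|_H^2&=\frac{1}{\rho\tau}\|x+\tau A^Ty\|^2+\|y\|_S^2-2\langle Ax,y\rangle\\
&=\frac{1}{\rho\tau}\|x-\theta\tau A^Ty\|^2+\|y\|_S^2+(1-\theta)\tau\|A^Ty\|^2 .
\end{aligned} \tag{3.6}
$$

Either line expands to the quadratic form of [13, (3.21)], and the second shows that $H\succ0$. Write $u^k=(x^k,y^k)$. Adding (3.4) at index $k$ to (3.5) at index $k+1$ gives, for any two runs and $k\ge0$,

$$\|\Delta u^{k+1}\|_H^2+\delta\|\Delta d^k\|^2+\|\Delta e^{k+1}\|_S^2\le\|\Delta u^k\|_H^2. \tag{3.7}$$

So the term $-2\langle Ax,y\rangle$ in $H$ is the result of pairing each primal step with the following dual step instead of the preceding one. Summing (3.7) with the second run constant at a saddle point $u^*$, we get

$$\sum_{k\ge0}\big(\delta\|d^k\|^2+\|e^{k+1}\|_S^2\big)\le\|u^0-u^*\|_H^2. \tag{3.8}$$

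Define $M(d,e)=(\rho d-\tau A^Te,\ e)$, so that $u^{k+1}-u^k=M(d^k,e^{k+1})$ by (3.2a). Put

$$C_0=\frac{\min\{\delta,\lambda_{\min}(S)\}}{\lambda_{\max}(M^THM)}.$$

The next result is [13, Theorem 3.8], with the same constant and with $t+1$ in place of $t$. Its proof uses the standard device of comparing a run with its own shift, as in [1].

**THEOREM 3.5.** *Under (1.4), for every saddle point $u^*$ and all $t\ge0$,*

$$\|u^{t+1}-u^t\|_H^2\le\frac{\|u^0-u^*\|_H^2}{(t+1)\,C_0}.$$

*Proof.* Applying (3.7) to the runs $(u^{k+1})$ and $(u^k)$ shows that $r_k=\|u^{k+1}-u^k\|_H^2$ is non-increasing. By the definition of $C_0$, we have $C_0r_k\le\delta\|d^k\|^2+\|e^{k+1}\|_S^2$. So (3.8) gives $(t+1)C_0r_t\le C_0\sum_{k=0}^tr_k\le\|u^0-u^*\|_H^2$. ∎

For the ergodic rate, set

$$(\tilde x_t,\tilde y_t)=\frac1{t+1}\sum_{k=0}^{t}(\tilde x^{k+1},y^{k+1}),\qquad \kappa=\max\Big\{0,\ \frac{L_h}{2\delta}-1\Big\}.$$

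**THEOREM 3.6.** *Under (1.4), for every saddle point $u^*$, every $u=(x,y)\in\operatorname{dom}f\times\operatorname{dom}g^*$ and all $t\ge0$,*

$$\Phi(\tilde x_t,y)-\Phi(x,\tilde y_t)\le\frac{\|u^0-u\|_H^2+\kappa\|u^0-u^*\|_H^2}{2(t+1)}.$$

*Proof.* In this proof, let $\Delta x^k=x^k-x$, $\Delta y^k=y^k-y$ and $\Delta z^k=\Delta x^k+\tau A^T\Delta y^k$. By (2.3),

$$h(\tilde x^{k+1})-h(x)\le\langle\nabla h(x^k),\Delta x^k+d^k\rangle+\frac{L_h}{2}\|d^k\|^2.$$

Add the subgradient inequality for (3.2b), and expand as in Lemma 3.2:

$$
\begin{aligned}
2\big[\Phi(\tilde x^{k+1},y)-\Phi(x,y)\big]
&\le L_h\|d^k\|^2-2\big\langle d^k/\tau+A^T\Delta y^k,\ \Delta x^k+d^k\big\rangle\\
&=\frac{\|\Delta z^k\|^2-\|\Delta z^{k+1}\|^2}{\rho\tau}-2\langle A\Delta x^k,\Delta y^k\rangle+\Big(\frac{L_h}{2}-\delta\Big)\|d^k\|^2 .
\end{aligned}
$$

The subgradient inequality for (3.2c) gives

$$
\begin{aligned}
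2\big[\Phi(x,y)-\Phi(x,y^{k+1})\big]
&\le2\langle A\Delta x^{k+1}-Se^{k+1},\Delta y^{k+1}\rangle\\
&\le\|\Delta y^k\|_S^2-\|\Delta y^{k+1}\|_S^2+2\langle A\Delta x^{k+1},\Delta y^{k+1}\rangle .
\end{aligned}
$$

Adding the two estimates and using (3.6), we obtain

$$2\big[\Phi(\tilde x^{k+1},y)-\Phi(x,y^{k+1})\big]\le\|u^k-u\|_H^2-\|u^{k+1}-u\|_H^2+\kappa\delta\|d^k\|^2 .$$

Sum over $k=0,\dots,t$ and bound the sum of the last terms by (3.8). The left side is convex in $(\tilde x^{k+1},y^{k+1})$, so Jensen's inequality completes the proof. ∎

If $\theta\le1-\tau L_h$, then $\kappa=0$. We thus recover [13, Theorem 3.10], which assumes $\theta<1-\tau L_h$. The average printed there starts at $\tilde x^0$, which (1.3) does not generate, so ours starts at $\tilde x^1$. The way we treat the rest of the range (1.4), bounding the positive residual through (3.8), is due to Dai and Yan [4], whose results include the case $\theta=0$.

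## 4. Conclusion

In the variables $(x^k+\tau A^Ty^k,\ y^{k-1})$, SPDA is Fejér monotone for a sum of two squares. Its global convergence under the full conditions (1.4) therefore follows from one monotonicity inequality for each proximal step and a compactness argument. Shifting one of the two inequalities by one index produces the metric of Zhou and Ma, in which both of their rates follow from the same calculation.

## REFERENCES

[1] F. J. Aragón-Artacho and D. Torregrosa-Belén, *A direct proof of convergence of Davis–Yin splitting algorithm allowing larger stepsizes*, Set-Valued and Variational Analysis, 30 (2022); arXiv:2108.01318.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[3] L. Condat, *A primal–dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms*, Journal of Optimization Theory and Applications, 158 (2013), pp. 460–479.

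[4] S. Dai and M. Yan, *Unified ergodic primal-dual gap rates with unhalved primal stepsizes*, arXiv:2606.21482, 2026.

[5] M. N. Dao and H. M. Phan, *An adaptive splitting algorithm for the sum of two generalized monotone operators and one cocoercive operator*, Fixed Point Theory and Algorithms for Sciences and Engineering, (2021).

[6] D. Davis and W. Yin, *A three-operator splitting scheme and its optimization applications*, Set-Valued and Variational Analysis, 25 (2017), pp. 829–858.

[7] P. Latafat and P. Patrinos, *Asymmetric forward–backward–adjoint splitting for solving monotone inclusions involving three operators*, Computational Optimization and Applications, 68 (2017), pp. 57–93.

[8] Y. Li and M. Yan, *On the improved conditions for some primal-dual algorithms*, arXiv:2201.00139, 2022.

[9] F. Ma, S. Li, and X. Zhang, *A symmetric version of the generalized Chambolle–Pock–He–Yuan method for saddle point problems*, Computational Optimization and Applications, (2025).

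[10] A. Salim, L. Condat, K. Mishchenko, and P. Richtárik, *Dualize, split, randomize: Fast nonsmooth optimization algorithms*, arXiv:2004.02635, version of March 2022.

[11] B. C. Vũ, *A splitting algorithm for dual monotone inclusions involving cocoercive operators*, Advances in Computational Mathematics, 38 (2013), pp. 667–681.

[12] M. Yan, *A new primal–dual algorithm for minimizing the sum of three functions with a linear operator*, Journal of Scientific Computing, 76 (2018), pp. 1698–1717.

[13] L. Zhou and F. Ma, *A symmetric primal-dual method with two extrapolation steps for composite convex optimization*, preprint, Optimization Online, May 2025.
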